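# Whittle's Model Beyond the Gaussian Situation: Total Variation Approximation of the Averaged Periodogram of a Linear Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Periodogram ordinates are commonly treated as independent exponential variables. For non-Gaussian time series this has been justified for particular statistics. We give an approximation of the joint distribution. Let the periodogram of $n$ observations of a linear process be averaged over disjoint groups of $K$ frequencies, where $n^\delta\le K\le n^{1-\delta}$ and $\delta>0$ is arbitrarily small. Then the whole vector of averages is close in total variation to a vector of independent gamma variables, multiplied by one common factor which accounts for the kurtosis. We assume that the transfer function has no zeros and is Hölder continuous of order greater than $1/2$. The innovations are i.i.d. with all moments finite, and their law dominates a multiple of Lebesgue measure on some interval.

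Consequently, every scale invariant function of the averages has asymptotically the same law as in Whittle's model. This includes the wavelet detail coefficients of their logarithms under any thresholding rule based on these coefficients. For each fixed $K$ the approximation fails for some mixture of two normal laws.

## 1 Introduction

Wavelet thresholding is best understood when the noise is independent and has a known distribution. Spectral analysis is brought into this form by the periodogram

$$I_n(\omega)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-i\omega t}\Big|^2 .$$

In Whittle's model its values at the Fourier frequencies $\omega_j=2\pi j/n$ are replaced by

$$f(\omega_j)\,e_j,\qquad 0<j<n/2, \tag{1}$$

where $f$ is the spectral density and the $e_j$ are independent standard exponential variables.

Neumann and von Sachs point out in [NvS95, Section 3.1] that neither the law nor the dependence of the true errors in (1) is known. Following [Ne96], they get around this by a moderate deviation theorem for each single wavelet coefficient, which suffices for coordinatewise rules. A general rule involves many coefficients at once and requires their joint law. For regression and density estimation, [NvS95] obtains joint approximations by coupling. Our aim is a joint approximation for the periodogram.

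For Gaussian series much is known. Choudhuri, Ghosal and Roy [CGR04] proved contiguity to Whittle's model, and Golubev, Nussbaum and Zhou [GNZ10] proved asymptotic equivalence to Gaussian white noise. Butucea, Meister and Rohde [BMR24] treat locally stationary Gaussian series. They use a central limit theorem in total variation for $B$ quadratic forms, where $B^{10}\log n=o(n)$.

For non-Gaussian series, the results known to us concern particular functionals. These include the empirical distribution of the ordinates ([FL80], [CH80]), their maximum ([DM99]), sums of nonlinear functions of them ([FS01]), ratio statistics ([DJa96]) and maximal deviations of spectral estimators ([YZ22]). Invariance principles in total variation for a fixed number of polynomials are given in [NP15] and [BC19]. Here the number of polynomials will be almost as large as the number of observations.

We consider a real linear process $X_t=\sum_{k\in\mathbb Z}a_k\varepsilon_{t-k}$ with transfer function $A(\omega)=\sum_ka_ke^{-ik\omega}$, so that $f=|A|^2/(2\pi)$. We assume:

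**(A1)** The $\varepsilon_t$ are i.i.d. with mean 0, variance 1 and finite moments of all orders.

**(A2)** On some interval, the law of $\varepsilon_t$ dominates a positive multiple of Lebesgue measure.

**(A3)** $M^{-1}\le|A(\omega)|\le M$ and $|A(\omega)-A(\omega')|\le M|\omega-\omega'|^\gamma$, for some $M<\infty$ and $\gamma\in(1/2,1)$.

**(A4)** The integer $K$ satisfies $n^\delta\le K\le n^{1-\delta}$ for some $\delta>0$.

Assumption (A2) holds for every density which is positive and continuous at one point. Thus uniform, Laplace and centered gamma innovations are covered. Atoms are also allowed.

Put $B=\lfloor(n-1)/(2K)\rfloor$ and, for $b=1,\dots,B$,

$$J_b=\frac1K\sum_{j=(b-1)K+1}^{bK}I_n(\omega_j),\qquad f_b=\frac1K\sum_{j=(b-1)K+1}^{bK}f(\omega_j).$$

Let $G_b$ be the corresponding averages of the $e_j$. They are independent gamma variables with shape $K$ and mean 1. With $\bar G=B^{-1}\sum_bG_b$ and $\tau=(\operatorname{var}(\varepsilon_1^2)/2)^{1/2}>0$, define

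$$J_b^*=f_b\,G_b\,\{1+(\tau-1)(\bar G-1)\}. \tag{2}$$

We write $d_{TV}$ for the total variation distance between the laws of two random vectors.

**Theorem 1.1** *Under (A1) through (A4), the vectors $J=(J_b)_{b\le B}$ and $J^*=(J_b^*)_{b\le B}$ satisfy*

$$d_{TV}(J,J^*)\le C\,r_n,\qquad r_n=K^{-1/2}(\log n)^{3/2}+B^{1/2-\gamma},$$

*where $C$ depends only on $\delta,\gamma,M$ and the law of $\varepsilon_1$.*

The innovation law enters (2) through one number, and only in a factor common to all frequencies. The approximation is not a normal one. When $B/\sqrt n\to\infty$, the skewness of the $G_b$ can be detected from the vector $(G_b)$. Dimensions close to $n$ are needed in applications: to pass from the averages back to model (1) we require $nB^{-2\gamma}\to0$, and Theorem 1.1 permits this for every $\gamma>1/2$.

The proof replaces the innovations by normal variables one at a time, as in Lindeberg's method for polynomials ([Ro79]). The usual third order bound for the total error is $nK^{-3/2}$, which would restrict us to $B\ll n^{1/3}$. We instead expand each error term repeatedly in cumulants. The resulting terms are indexed by graphs. Each vertex other than the root contributes about $K^{-1/2}$, and each independent cycle contributes $n^{-1/2}$. The expansion continues until the graph is large or has enough cycles to compensate for the $n$ replacements. An integration by parts formula, with constants independent of the dimension, makes these bounds valid for all bounded test functions.

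Two of the tools are borrowed. Splitting off a smooth component and applying Malliavin calculus to it follows [NP15] and [BC19]. The cumulant expansion goes back to [Ba86] and [KKP96], and its repeated use on unmatched indices is familiar from random matrix theory, see e.g. [SX22].

Section 2 treats independent observations. In Section 3 we pass to linear processes, derive the statistical consequences, and show that averaging cannot be dispensed with.

## 2 Approximation in total variation for independent observations

Throughout this section (A1), (A2) and (A4) hold and $n$ is large. We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|T\|_q=(\mathbb E|T|^q)^{1/q}$. Constants may depend on orders of moments and derivatives, but not on $n$.

A random variable depending on $n$ is called *bounded* if each of its absolute moments is bounded in $n$. It is called *small* if it remains bounded after multiplication by $n^c$, for some $c>0$. The maximum of $n$ uniformly small variables is small. An event has *overwhelming probability* if its complement has probability $O(n^{-\lambda})$ for every $\lambda$.

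Let $(\xi_t,\xi_t')$ be independent pairs of centered variables with uniformly bounded moments. For coefficients in any Euclidean space, Burkholder's inequality, applied once or twice, gives

$$\Big\|\sum_tc_t\xi_t\Big\|_q\le C\Big(\sum_t|c_t|^2\Big)^{1/2},\qquad \Big\|\sum_{s\ne t}c_{st}\xi_s\xi_t'\Big\|_q\le C\Big(\sum_{s\ne t}|c_{st}|^2\Big)^{1/2}. \tag{3}$$

### 2.1 The quadratic forms

Let $\Pi_b$ be the $n\times n$ matrix with entries $\frac2n\sum_{j=(b-1)K+1}^{bK}\cos(\omega_j(s-t))$. The $\Pi_b$ are mutually orthogonal projections of rank $2K$. Put $Q_b=K^{-1/2}\Pi_b$ and

$$u_b(x)=\tfrac12x^\top Q_bx-\sqrt K,\qquad x\in\mathbb R^n.$$

If $A\equiv1$, then $u_b(\varepsilon_1,\dots,\varepsilon_n)=\sqrt K(J_b/f_b-1)$.

We collect the entries of these matrices in the vectors $v_{st}=((Q_b)_{st})_{b\le B}\in\mathbb R^B$. On the diagonal they all equal $v=(2\sqrt K/n)\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$.

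**Lemma 2.1** *With $\alpha=C(\log n)^3/K$ we have, for all $s,s',t$,*

$$|v_{st}|^2\le\frac2n\le\alpha,\qquad \sum_{t,t'=1}^n|\langle v_{st},v_{s't'}\rangle|\le\alpha. \tag{4}$$

*Proof.* The first bound follows from $|(Q_b)_{st}|\le2\sqrt K/n$ and $2KB\le n$.

Let $D_K(y)=\sin(\pi Ky)/\sin(\pi y)$, so that $|D_K(y)|\le\min\{K,1/\operatorname{dist}(y,\mathbb Z)\}$. If $h\equiv s-t$ modulo $n$ and $|h|\le n/2$, then

$$(Q_b)_{st}=\frac2{n\sqrt K}\,D_K(h/n)\cos\Big(\frac{2\pi h}n\Big(bK-\frac{K-1}2\Big)\Big).$$

Summing the products of cosines over $b$, we bound the sum in (4) by

$$\frac C{n^2K}\sum_{|h|,|h'|\le n/2}|D_K(h/n)|\,|D_K(h'/n)|\,|D_B(K(h-h')/n)|.$$

Divide the range of $h'$ into intervals of length $n/K$. On the $l$-th interval from the origin, $|D_K(h'/n)|\le CK/l$. On each interval the last factor sums to $O((n/K)\log n)$. Hence the sum over $h'$ is $O(n\log^2n)$. Finally, $\sum_h|D_K(h/n)|=O(n\log n)$. ∎

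To match the kurtosis we allow weights $d=(d_1,\dots,d_n)$ on the diagonal:

$$u^d(x)=\sum_{s<t}v_{st}x_sx_t+\frac12\sum_td_t(x_t^2-1)\,v. \tag{5}$$

For $d_t\equiv1$ this is $u(x)$. For $d_t\equiv\tau$ we write $u^\tau(x)$.

### 2.2 Integration by parts

We need estimates which are uniform over the following random vectors $x$ and weights $d$. The coordinates of $x$ are independent. With at most two exceptions, $x_t$ is standard normal or distributed as $\varepsilon_1$, and $d_t\in\{1,\tau\}$. An exceptional coordinate is $\theta$ times such a variable, with a constant $\theta\in[0,1]$, and its weight belongs to $\{0,1,\tau\}$.

By (A2) there are $p\in(0,1)$ and an interval $[\ell_0,\ell_1]$ such that both laws dominate $p$ times the uniform law on this interval. Put $\Theta(z)=\ell_0+(\ell_1-\ell_0)\Phi(z)$, where $\Phi$ is the normal distribution function. We may realize the coordinates as

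$$x_t=\chi_t\Theta(Z_t)+(1-\chi_t)x_t'.$$

Here all variables on the right are independent, $Z_t$ is standard normal, and $\chi_t$ is Bernoulli with mean $p$. At an exceptional coordinate we take $\chi_t=0$.

Let $\zeta$ be an independent standard normal vector in $\mathbb R^B$. Let $\mathcal A$ be a $\sigma$-field, independent of $(Z,\zeta)$, for which all $\chi_t$ and $x_t'$ are measurable. We call

$$F=u^d(x)+\Delta(x)+n^{-8}\zeta \tag{6}$$

*admissible* if $\Delta$ is an $\mathbb R^B$-valued polynomial of degree at most four with $\mathcal A$-measurable coefficients, and $|\nabla^j\Delta(x)|$ is small for $1\le j\le4$. The last term in (6) is auxiliary and will be removed in Lemma 2.4.

Let $Y$ be the $n\times B$ matrix with rows $\partial F/\partial x_t$. Put $p_t=\chi_t\Theta'(Z_t)^2$ and $P=\operatorname{diag}(p_t)$.

**Lemma 2.2** *If $F$ is admissible, then $\|Y\|$ is bounded. Moreover, there is $c_0>0$ such that $Y^\top PY\ge c_0I$ with overwhelming probability.*

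*Proof.* Let $Y_0(x)$ be the matrix with columns $Q_bx$. These columns are orthogonal. Their squared lengths $x^\top\Pi_bx/K$ have mean $2+O(1/n)$ and, by (3), fluctuations of order $K^{-1/2}$. Hence

$$\|Y_0(x)^\top Y_0(x)-2I\|\quad\text{is small}. \tag{7}$$

The same argument shows that $\|Y_0\|$ stays bounded if any fixed set of coordinates of $x$ is replaced by zero, uniformly in that set.

Put $y_t=\sum_{s\ne t}v_{st}x_s$. By (3) and (4), $\|y_t\|_q\le C\alpha^{1/2}$. The rows of $Y_0$ are $y_t+x_tv$, and those of $Y$ are $y_t+d_tx_tv+\partial_t\Delta$. Since $|x||v|$ is bounded, so is $\|Y\|$. Up to a matrix of small norm,

$$Y^\top PY=\sum_tp_ty_ty_t^\top+zv^\top+vz^\top+\Big(\sum_tp_td_t^2x_t^2\Big)vv^\top,\qquad z=\sum_tp_td_tx_ty_t. \tag{8}$$

Split $p_td_tx_t$ into its mean and a centered part. Then (3) and (4) give $\|z\|_q\le C(n\alpha)^{1/2}$, so that $|z||v|$ is small. Also, by (3), $\sum_tp_td_t^2x_t^2\ge c|x|^2$ with overwhelming probability, for some $c>0$.

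Next we show that $H=\sum_t\tilde p_ty_ty_t^\top$ has small norm, where $\tilde p_t=p_t-\mathbb Ep_t$. We use the standard decoupling by a uniformly chosen subset $S$ of $\{1,\dots,n\}$. Put

$$y_t^S=\sum_{s\notin S}v_{st}x_s,\qquad H^S=\sum_{t\in S}\tilde p_t\,y_t^S(y_t^S)^\top,\qquad H'=\sum_{s\ne t}\tilde p_tx_s^2v_{st}v_{st}^\top.$$

Then $H=8\,\mathbb E_SH^S-H'$. Splitting $x_s^2$ into its mean and a centered part, we obtain from (3) and (4)

$$\|H'\|_q^2\le C\sum_t\sum_{s,s'}\langle v_{st},v_{s't}\rangle^2\le C\alpha.$$

For $H^S$ we apply the matrix Hoeffding inequality [Tr12, Theorem 1.3]. It states that independent centered symmetric $B\times B$ matrices with $H_t^2\le C_t^2$, for fixed symmetric $C_t$, satisfy

$$\mathbb P\Big(\Big\|\sum_tH_t\Big\|\ge r\Big)\le2B\,e^{-r^2/(8\sigma^2)},\qquad \sigma^2=\Big\|\sum_tC_t^2\Big\|.$$

Given $S$ and the coordinates outside $S$, it applies to $H^S$ with

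$$\sigma\le C\max_{t\in S}|y_t^S|\;\|Y_0(x1_{S^c})\|.$$

This is small, uniformly in $S$. Hence $\|H\|$ is small.

At all non-exceptional coordinates $\mathbb Ep_t$ is the same positive constant, and the exceptional ones contribute only small terms $|y_t|^2$. Therefore, with overwhelming probability, (8) gives for all unit vectors $w$

$$w^\top Y^\top PYw\ge c\sum_t\big(\langle y_t,w\rangle^2+x_t^2\langle v,w\rangle^2\big)-o(1)\ge\frac c2|Y_0w|^2-o(1).$$

The assertion follows from (7). ∎

From now on $g$ denotes a smooth function on $\mathbb R^B$ with compact support and $|g|\le1$. Such functions determine the total variation distance. No constant below depends on the derivatives of $g$.

**Lemma 2.3** *Let $F$ be admissible. Let $T$ be a polynomial in $x$ with values in $(\mathbb R^B)^{\otimes k}$ and with $\mathcal A$-measurable coefficients. Then*

$$\big|\mathbb E\langle\nabla^kg(F),T\rangle\big|\le C_k\sum_{j=0}^k\|\nabla^jT\|_4. \tag{9}$$

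*Proof.* Let $\mathcal D$ be the gradient with respect to $(Z,\zeta)$, and let $\mathcal D^*$ be its adjoint under the normal law. Put $\|V\|_{j,q}=\sum_{i\le j}\|\mathcal D^iV\|_q$. Meyer's inequality [Nu06, Proposition 1.5.7] states that, for $1<q<\infty$ and vector fields $V$ with components in a Hilbert space,

$$\|\mathcal D^*V\|_{j,q}\le C_{j,q}\|V\|_{j+1,q}, \tag{10}$$

with constants independent of all dimensions. We apply it conditionally on $\mathcal A$ and then integrate.

Each $x_t$ depends on $Z$ only through $Z_t$, with bounded derivatives of every positive order. For any vector-valued polynomial $h$, the chain rule therefore gives

$$|\mathcal D^j(h(x))|\le C_j\sum_{i=1}^j|\nabla^ih(x)|,\qquad j\ge1. \tag{11}$$

Indeed, each term arises from some $\nabla^ih$ by multiplying its entries by bounded factors and repeating indices.

For a random linear map $L$ between Euclidean spaces put

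$$[L]_j=\sup_{|w|=1}|\mathcal D^j(Lw)|.$$

Call $L$ *regular* if $[L]_j$ is bounded for every $j\ge0$. An operator norm is unchanged by taking the tensor product with an identity. So Leibniz' rule gives, for any smooth random tensor $V$,

$$|\mathcal D^j((L\otimes\mathrm{id})V)|\le C_j\sum_{i=0}^j[L]_i\,|\mathcal D^{j-i}V|. \tag{12}$$

In particular, products of regular maps are regular. If $L$ is regular and $\|L^{-1}\|$ is bounded, then repeated differentiation of $LL^{-1}=I$ shows that $L^{-1}$ is regular.

The diagonal matrix $P^{1/2}$ is regular. So are $Y$ and $Y^\top$. To see this, use Lemma 2.2 for $j=0$. For $j\ge1$ use (11), the bounds on $\nabla^j\Delta$, and

$$\Big|\sum_bw_bQ_b\Big|^2=2|w|^2,\qquad \sum_b|Q_bz|^2\le|z|^2/K.$$

The diagonal weights $d_t$ change the first quantity by at most a constant factor, and the square root of the second by at most $C|v||z|$.

The Jacobian of $F$ with respect to $(Z,\zeta)$ is

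$$N=\begin{pmatrix}P^{1/2}Y\\ n^{-8}I\end{pmatrix},\qquad\text{so that}\qquad \Gamma=N^\top N=Y^\top PY+n^{-16}I.$$

We have $\|\Gamma^{-1}\|\le n^{16}$ always, and $\|\Gamma^{-1}\|\le1/c_0$ with overwhelming probability. Hence $\|\Gamma^{-1}\|$ is bounded and $R=N\Gamma^{-1}$ is regular.

Put $T_0=T$ and $T_{i+1}=\mathcal D^*((R\otimes\mathrm{id})T_i)$. Since $N^\top R=I$, integration by parts yields

$$\mathbb E\langle\nabla^kg(F),T_0\rangle=\mathbb E\langle\nabla^{k-1}g(F),T_1\rangle=\dots=\mathbb E\,g(F)T_k.$$

Choose $4=q_0>q_1>\dots>q_k>1$. By (10), (12) and Hölder's inequality,

$$\|T_{i+1}\|_{k-i-1,\,q_{i+1}}\le C\|T_i\|_{k-i,\,q_i}.$$

Together with (11) this proves (9). ∎

**Lemma 2.4** *Let $F$ be admissible, and put $F_0=u^d(x)+\Delta(x)$. Then*

*(i) $d_{TV}(F,F_0)\le C/n$,*

*(ii) $d_{TV}(F_0,u^d(x))\le C(\|\Delta\|_4+\|\nabla\Delta\|_4+1/n)$.*

*Proof.* (i) Put $N_0=P^{1/2}Y$, $\Gamma_0=N_0^\top N_0$ and

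$$\Psi=\Big(\frac{\det\Gamma_0}{\det(\Gamma_0+n^{-2}I)}\Big)^2\in[0,1].$$

If $\Gamma_0\ge c_0I$, then $1-\Psi\le2Bn^{-2}/c_0$. Hence $\mathbb E(1-\Psi)=O(1/n)$.

By Cramer's rule, $\Psi\Gamma_0^{-1}$ extends smoothly to singular $\Gamma_0$. We have $\Psi^{1/2}\|\Gamma_0^{-1}\|\le n^2$. For a partial derivative $\partial$ with respect to a coordinate of $Z$ we also have $|\partial\Psi|\le2B\Psi\|\Gamma_0^{-1}\|\|\partial\Gamma_0\|$. It follows that

$$\|\partial(\Psi\Gamma_0^{-1})\|\le(2B+1)n^4\|\partial\Gamma_0\|.$$

Since $N_0$ and $\Gamma_0$ are regular, the field $V=N_0\Psi\Gamma_0^{-1}w$ satisfies $\|V\|_{1,2}\le Cn^6|w|$. So, for all $w,w'\in\mathbb R^B$,

$$|\mathbb E\,\Psi\langle\nabla g(F_0+w'),w\rangle|=|\mathbb E\,g(F_0+w')\mathcal D^*V|\le Cn^6|w|.$$

Condition on $\zeta$ and integrate along the segment from $F_0$ to $F$. This gives $|\mathbb E\,\Psi(g(F)-g(F_0))|\le Cn^{-2}\mathbb E|\zeta|=O(1/n)$, and (i) follows.

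(ii) The vectors $F^\theta=u^d(x)+\theta\Delta(x)+n^{-8}\zeta$, $0\le\theta\le1$, are admissible. The derivative of $\mathbb Eg(F^\theta)$ in $\theta$ is $\mathbb E\langle\nabla g(F^\theta),\Delta\rangle$. Apply (9) with $k=1$, and apply (i) at both endpoints. ∎

### 2.3 Repeated expansion in cumulants

Let $\xi$ be a centered variable with finite moments and cumulants $\kappa_k$. For a smooth function $h$ whose derivatives have polynomial growth,

$$\mathbb E\,\xi h(\xi)=\sum_{k=1}^{L-1}\frac{\kappa_{k+1}}{k!}\,\mathbb Eh^{(k)}(\xi)+\sum_{j=1}^{L+1}\int_0^1\beta_j(\theta)\,\mathbb E\big[\xi^jh^{(L)}(\theta\xi)\big]\,d\theta. \tag{13}$$

The functions $\beta_j$ do not depend on $h$, and are bounded in terms of $L$ and the moments of $\xi$. For polynomials of degree less than $L$, formula (13) is the recursion between moments and cumulants. The general case follows by subtracting the Taylor polynomial of $h$ at zero and using the integral form of the remainder.

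The next lemma is the main step. A direct application of (9) would bound its left side by $\alpha^{r/2}n^{-l/2}$, which is far too large when $K=n^\delta$.

**Lemma 2.5** *Let $F$ be admissible with $\Delta=0$ and a single exceptional coordinate $t$, at which $x_t=d_t=0$. Put $y_t=\sum_sv_{st}x_s$. Then, for fixed $r\ge1$ and $l\ge0$,*

$$\big|\mathbb E\langle\nabla^{r+l}g(F),\,y_t^{\otimes r}\otimes v^{\otimes l}\rangle\big|\le C\alpha^{1/2}n^{-l/2}\times\begin{cases}n^{-1/2},&r=1,2,\\ n^{-1},&r\ge3.\end{cases} \tag{14}$$

*Proof.* *Step 1: Terms indexed by graphs.* Consider a connected multigraph with a root, $\nu\ge1$ further vertices and $m$ edges. Loops are allowed and count twice in the degree. A *leaf* is a vertex of degree one other than the root. A *labelling* is any map $i$ from the vertices to $\{1,\dots,n\}$ which sends the root to $t$. It need not be injective. A *term* of this graph is an expression

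$$\mathbb E\langle\nabla^{m+l}g(F),T\otimes v^{\otimes l}\rangle,\qquad T=\sum_ic(i)\prod_{a\text{ leaf}}x_{i(a)}\bigotimes_{\text{edges }\{a,a'\}}v_{i(a)i(a')}, \tag{15}$$

with deterministic coefficients $|c(i)|\le C$. The order of the edges is irrelevant, since $\nabla^{m+l}g$ is symmetric. The expectation in (14) is a term of the star with $r$ leaves.

Expanding $|T|^2$ and using Minkowski's inequality, we get

$$\|T\|_4^2\le C\sum_{i,i'}\ \prod_{\text{edges }\{a,a'\}}\big|\langle v_{i(a)i(a')},v_{i'(a)i'(a')}\rangle\big|.$$

Fix a spanning tree. By (4), each of the $m-\nu$ edges outside the tree contributes at most $2/n$. Now sum over the pairs $(i(a),i'(a))$, proceeding from the ends of the tree towards the root. Each summation contributes at most $\alpha$.

The same bound holds for $\nabla^jT$. Indeed, differentiation replaces factors $x_{i(a)}$ by coordinate vectors, whose inner products are 0 or 1. By Lemma 2.3, the term (15) is therefore at most

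$$C\,\alpha^{\nu/2}\,n^{-(m-\nu)/2}\,n^{-l/2} \tag{16}$$

in absolute value. In particular it is $O(\alpha^{m/2}n^{-l/2})$. By (A4) we can fix $m_0$, depending only on $\delta$, such that $\alpha^{m_0/2}=O(n^{-2})$.

*Step 2: Expansion at a leaf.* Suppose that $m<m_0$ and that the graph has a leaf $a$. For each labelling apply (13) to the factor $x_s$ belonging to this leaf, where $s=i(a)$, conditionally on the other coordinates. For $s=t$ both sides vanish. The factor $x_s$ is removed, and between 1 and $L-1$ derivatives $\partial_s$ act on the rest. Each derivative does one of two things.

(a) It acts on the derivative of $g$. This produces the vector
$$\partial_sF=\sum_{s'\ne s}v_{ss'}x_{s'}+d_sv_{ss}x_s.$$
In the graph, a new leaf is attached to $a$.

(b) It acts on the factor $x_{i(a')}$ of a leaf $a'$, possibly one just created. This removes the factor and forces $i(a')=i(a)$. In the graph, $a'$ is identified with $a$.

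Cumulants and weights $d_s$ are absorbed into the coefficients $c(i)$. At least one derivative is taken, so $a$ ceases to be a leaf. We therefore obtain a bounded number of terms of the form (15).

The root is never involved in these operations. It keeps degree $r$, and $\nu$ remains positive. Operation (a) increases $m$ and preserves $m-\nu$. Operation (b) preserves $m$ and increases $m-\nu$.

*Step 3: The remainder.* We estimate the remainder in (13) separately for each of the at most $n^{m_0}$ labellings. It is evaluated with $x_s$ replaced by $\theta x_s$. The corresponding $F$ is admissible, with exceptional coordinates $s$ and $t$, and we include the original $x_s$ in $\mathcal A$.

There are fewer than $m_0$ leaf factors, so at least $L-m_0$ of the $L$ derivatives act on $\nabla^{m+l}g(F)$. As $F$ is quadratic in $x_s$, they produce at least $(L-m_0)/2$ tensor factors $\partial_sF$ or $\partial_s^2F=d_sv$. By (3) and (4), these factors and their derivatives in $x$ are $O(\alpha^{1/2})$ in every $L_q$. So Lemma 2.3 bounds the total remainder by

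$$C\,n^{m_0}\alpha^{(L-m_0)/4}n^{-l/2}.$$

We fix $L$ so large that this is $O(n^{-2-l/2})$.

*Step 4: Conclusion.* Starting from the star, repeat Step 2 as long as possible. The quantity $m+(m-\nu)$ increases each time, and is less than $2m_0$ for every graph that is expanded. So the procedure ends with a number of terms which is bounded independently of $n$.

A final term with $m\ge m_0$ is $O(n^{-2-l/2})$. Any other final term has no leaf. Counting degrees then gives $2m\ge r+2\nu$, that is, $m-\nu\ge\lceil r/2\rceil$. Since $\nu\ge1$, the bound (16) implies (14). ∎

### 2.4 Replacement by normal variables

**Theorem 2.6** *Assume (A1), (A2) and (A4). Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, and let $\xi$ be a standard normal vector in $\mathbb R^n$. Then*

$$d_{TV}\big(u(\varepsilon),u^\tau(\xi)\big)\le CK^{-1/2}(\log n)^{3/2}.$$

*Proof.* By Lemma 2.4(i) we may add $n^{-8}\zeta$ to both vectors. For $t=1,\dots,n$ in turn, we replace $(x_t,d_t)=(\varepsilon_t,1)$ by $(\xi_t,\tau)$.

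At step $t$ let $F$ be the vector obtained with $x_t=d_t=0$. The two vectors to be compared have the form $F+h$, where

$$h=x_ty_t+\eta_tv,\qquad \eta_t=\tfrac12d_t(x_t^2-1),$$

and $(x_t,\eta_t)$ is independent of $(F,y_t)$. Expand $g(F+h)$ around $F$, with an integral remainder of order $m_0$.

The intermediate vector $F+\theta h$ is admissible. It has exceptional coordinate $\theta x_t$ with weight zero, and $\Delta=\theta\eta_tv$ is a constant polynomial. Lemma 2.3, applied with $T=h^{\otimes m_0}$, bounds the expected remainder by $C\alpha^{m_0/2}=O(n^{-2})$.

The other terms of the expansion have expectations

$$\frac{\mathbb E\,x_t^r\eta_t^l}{r!\,l!}\ \mathbb E\langle\nabla^{r+l}g(F),y_t^{\otimes r}\otimes v^{\otimes l}\rangle.$$

For $(r,l)=(0,0),(1,0),(2,0),(0,1),(0,2)$ the first factor is the same before and after the replacement. For $(0,2)$ this holds by the definition of $\tau$.

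If $r=0$ and $l\ge3$, Lemma 2.3 gives the bound $Cn^{-3/2}$. In all remaining cases either $r\ge3$, or $r\ge1$ and $l\ge1$. Then Lemma 2.5 gives $C\alpha^{1/2}/n$. Summation over $t$ completes the proof. ∎

## 3 Spectral density estimation

### 3.1 The averaged periodogram of a linear process

We now prove Theorem 1.1. Put

$$W_b=\sqrt K(J_b/f_b-1),\qquad W_b^*=\sqrt K(J_b^*/f_b-1).$$

In view of Theorem 2.6, it remains to compare $W$ with $u(\varepsilon)$, and $W^*$ with $u^\tau(\xi)$. Both comparisons follow from Lemma 2.4(ii).

*The linear process.* Write $(X_1,\dots,X_n)^\top=\Lambda(\varepsilon_s)_{s\in\mathbb Z}$. Let $\Lambda_0$ be the real circulant matrix with eigenvalues $A(\omega_j)$ acting on $\varepsilon_1,\dots,\varepsilon_n$, extended by zero columns. Both operators have norm at most $M$.

Let $\varphi_n$ be the Fejér kernel, normalized to integral one. It satisfies $\varphi_n(\omega)\le C\min\{n,1/(n\omega^2)\}$ on $[-\pi,\pi]$. By Parseval's identity and the spectral representation of the process,

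$$|\Lambda-\Lambda_0|^2=\sum_{j=0}^{n-1}\int_{-\pi}^\pi|A(\omega_j+\omega)-A(\omega_j)|^2\varphi_n(\omega)\,d\omega\le C, \tag{17}$$

because $2\gamma>1$.

The difference $\Delta_b=W_b-u_b(\varepsilon)$ is a quadratic form in the innovations with matrix

$$E_b=\frac{\Lambda^\top Q_b\Lambda-\Lambda_0^\top Q_b\Lambda_0}{4\pi f_b}+\Big(\frac{\Lambda_0^\top Q_b\Lambda_0}{4\pi f_b}-\frac{Q_b}2\Big).$$

The first part has Euclidean norm at most $CK^{-1/2}|\Pi_b(\Lambda-\Lambda_0)|$. The second has at most $2K$ nonzero eigenvalues, each of the form

$$\frac{f(\omega_j)/f_b-1}{2\sqrt K}=O(K^{-1/2}B^{-\gamma}).$$

Since the $\Pi_b$ are mutually orthogonal, (17) yields

$$\sum_b|E_b|^2\le C(K^{-1}+B^{1-2\gamma}).$$

Further, $\mathbb EI_n=f*\varphi_n=f+O(n^{-\gamma})$ uniformly. Hence $|\mathbb E\Delta|^2\le CBKn^{-2\gamma}\le CB^{1-2\gamma}$.

Regard $\Delta$ as a polynomial in $\varepsilon_1,\dots,\varepsilon_n$, and include the other innovations in $\mathcal A$. By (3), which extends to convergent series,

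$$\|\nabla^j\Delta\|_q\le C(K^{-1/2}+B^{1/2-\gamma}),\qquad j=0,1,2.$$

By (A4) these quantities are small. Lemma 2.4(ii) now gives

$$d_{TV}(W,u(\varepsilon))\le C(K^{-1/2}+B^{1/2-\gamma}). \tag{18}$$

*The gamma model.* We may take $G_b=\xi^\top\Pi_b\xi/(2K)=1+K^{-1/2}u_b(\xi)$. From (2) and (5),

$$\Delta^*:=W^*-u^\tau(\xi)=(\tau-1)\Big\{(\bar G-1)\,u(\xi)+\sqrt K\Big(\bar G-\frac{|\xi|^2}n\Big)\mathbf 1\Big\}.$$

Put $\Pi=\sum_b\Pi_b$. The variables $\bar G-1$, $u_b(\xi)$ and $\bar G-|\xi|^2/n$ are centered quadratic forms, and their matrices satisfy

$$\Big|\frac\Pi{2KB}\Big|^2=\frac1{2KB},\qquad \sum_b\Big|\frac{Q_b}2\Big|^2=\frac B2,\qquad KB\,\Big|\frac\Pi{2KB}-\frac In\Big|^2=\frac{n-2KB}{2n}\le\frac1B.$$

By (3), Leibniz' rule and Hölder's inequality, $\|\nabla^j\Delta^*\|_q\le C(K^{-1/2}+B^{-1/2})$ for $0\le j\le4$. Hence

$$d_{TV}(W^*,u^\tau(\xi))\le C(K^{-1/2}+B^{-1/2}). \tag{19}$$

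As $\gamma<1$, Theorem 1.1 follows from (18), Theorem 2.6 and (19). ∎

### 3.2 Consequences for wavelet thresholding and other procedures

Call a measurable map $S$ on $\mathbb R^B$ *scale invariant* if $S(cz)=S(z)$ for all $c>0$. It may depend on $n$ and $f$. Put $J^\circ=(f_bG_b)_{b\le B}$, a vector with independent coordinates.

**Theorem 3.1** *Assume (A1) through (A4).*

*(i) For every scale invariant $S$ we have $d_{TV}(S(J),S(J^\circ))\le Cr_n$, with $C$ independent of $S$. If $\mathbb E\varepsilon_1^4=3$, this holds for every measurable $S$.*

*(ii) The laws of $J$ and $J^\circ$ are mutually contiguous.*

*(iii) Fix the innovation law, $M$ and $\gamma$, and let $A$ range over the functions satisfying (A3). Suppose that $nB^{-2\gamma}\to0$. Then observing $J$ up to a positive factor is asymptotically equivalent, in Le Cam's sense, to observing $(f(\omega_j)e_j)_{j\le KB}$ up to a positive factor. If $\mathbb E\varepsilon_1^4=3$, the same is true of the vectors themselves.*

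*Proof.* (i) The common factor in (2) is positive except with probability $O(1/n)$. If $\mathbb E\varepsilon_1^4=3$, it equals one.

(ii) The vector $(G_b/\bar G)_b$ is independent of $\bar G$. Both $J^\circ$ and $J^*$ are multiples of $(f_bG_b/\bar G)_b$. With $z=\sqrt{KB}(\bar G-1)$, the respective factors are

$$1+\frac z{\sqrt{KB}}\qquad\text{and}\qquad 1+\frac{z'}{\sqrt{KB}},\qquad z'=\tau z+\frac{(\tau-1)z^2}{\sqrt{KB}}.$$

By Stirling's formula, a change of variables and Scheffé's lemma, $z$ and $z'$ converge in total variation to $N(0,1)$ and $N(0,\tau^2)$. These laws are mutually absolutely continuous. So the laws of $J^\circ$ and $J^*$ are mutually contiguous, and Theorem 1.1 gives (ii).

(iii) In model (1), replace $f(\omega_j)$ by the average $f_b$ over its group. The squared Hellinger distance between the two models is $O(nB^{-2\gamma})$. In the new model the group averages form the vector $J^\circ$. The proportions within the groups are independent of $J^\circ$, and their law does not depend on $f$. So the new model is equivalent to observing $J^\circ$, and this remains true if a common positive factor is ignored. Now apply (i), which is uniform in $A$. ∎

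For every $\gamma\in(1/2,1)$, the condition in (iii) is met by $K=\lceil n^\delta\rceil$ with $\delta<1-1/(2\gamma)$.

Consider now a discrete wavelet transform of $(\log J_b)_b$ whose wavelets annihilate constants. If some $J_b$ vanishes, set all coefficients to zero. The array of all detail coefficients is a scale invariant statistic. By Theorem 3.1(i), its law is within $Cr_n$ of the law of the same array in the regression model

$$\log f_b+\log G_b,\qquad b=1,\dots,B. \tag{20}$$

The errors in (20) are i.i.d. with a known distribution. The bound is preserved by any further processing of the array. This covers block thresholding, Bayes rules, and thresholds selected from the coefficients by Stein's risk estimate. No continuity of the rule is needed.

Expected losses transfer under a moment condition. Let $\mathcal L$ be a normalized loss depending on $f$ and the detail coefficients, and let $\mathcal L^\circ$ be its counterpart in (20). A maximal coupling and the Cauchy–Schwarz inequality give

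$$|\mathbb E\mathcal L-\mathbb E\mathcal L^\circ|\le Cr_n^{1/2}\big(\|\mathcal L\|_2+\|\mathcal L^\circ\|_2\big).$$

The right side tends to zero whenever the two norms grow more slowly than every power of $n$. For procedures based on $J$ which are not scale invariant, Theorem 3.1(ii) still transfers all rates of convergence in probability.

### 3.3 The necessity of averaging

The dimension $n^{1-\delta}$ in Theorem 1.1 cannot be raised to a fixed proportion of $n$, even for smooth innovation densities.

**Theorem 3.2** *Let $K\ge1$ be fixed and $A\equiv1$. There is a mixture of two centered normal laws, satisfying (A1) and (A2), for which $d_{TV}(J,J^*)\to1$ and $d_{TV}(J,J^\circ)\to1$.*

*Proof.* Put $p=1/(8K)$. Let $\vartheta_t$ be $N(0,1/p)$ with probability $p$ and zero otherwise. Take

$$\varepsilon_t=\sqrt{1-\sigma^2}\,\vartheta_t+\sigma\xi_t,$$

with independent standard normal $\xi_t$ and $0<\sigma<1$.

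Note that $pn\sim B/4$. So, with probability tending to one, $\varepsilon$ is within distance $2\sigma\sqrt n$ of a vector which has at most $B/2$ nonzero coordinates and length at most $2\sqrt n$. The set of such vectors is covered by at most $2^n(5/\sigma)^{B/2}$ balls of radius $\sigma\sqrt n$.

The map $x\mapsto(|\Pi_bx|/\sqrt{2K})_b$ is a contraction and sends $\varepsilon$ to $(\sqrt{J_b/f_b})_b$. With probability tending to one, this vector therefore lies in a deterministic union $U$ of at most $2^n(5/\sigma)^{B/2}$ balls in $\mathbb R^B$ of radius $3\sigma\sqrt n$.

The variables $\sqrt{G_b}$ are independent with a bounded density, and $n/B$ is bounded. By the formula for the volume of a ball,

$$\mathbb P\big((\sqrt{G_b})_b\in U\big)\le2^n(5/\sigma)^{B/2}(C_K\sigma)^B\le(C_K'\sqrt\sigma)^B.$$

For sufficiently small $\sigma$ this tends to zero, which proves the assertion for $J^\circ$. The mutual contiguity of $J^\circ$ and $J^*$, shown in the proof of Theorem 3.1(ii), used only $KB\to\infty$. It gives the assertion for $J^*$. ∎

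**Remark 3.1** Some condition of the type (A2) is needed, because $J$ is discrete when $A\equiv1$ and the innovations are discrete. We have not settled the range where $K\to\infty$ more slowly than every power of $n$, and we do not claim that the rate $r_n$ is optimal. Data tapers, nonlinear processes and the locally stationary setting of [NvS95] are not covered.
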